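# Sharp Hardness Exponents for the Graph Coloring Problems of Sparse Hessian Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of estimating a sparse Hessian from a partition of its columns is governed by symmetric (star) colorings for direct methods and by triangular colorings for triangular substitution methods. Coleman and Moré proved that both coloring problems are NP-complete on bipartite graphs. We strengthen this theorem. For every $\varepsilon>0$ and every sufficiently large $\Delta$, it is NP-hard to tell whether a bipartite graph of maximum degree at most $\Delta$ has a symmetric coloring with $\Delta^{1+\varepsilon}$ colors or needs $\Omega_\varepsilon((\Delta/\log\Delta)^{3/2})$ colors, even if its girth exceeds any prescribed constant. Thus, for large $k$, symmetric $k$-colorability is NP-complete at maximum degree $O(k^{2/3}\log k)$. The previous bound was $k-1$, and the exponent $2/3$ is best possible. For graphs with $n$ vertices we raise the hardness of approximation of triangular coloring from $n^{1/3-\varepsilon}$ to $n^{1/2-\varepsilon}$, and we approximate symmetric coloring within $O(n^{1/3}\log^{2/3}n)$. Unless P = NP, both of these exponents are optimal.

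## 1. Introduction

A difference of two gradients approximates the product of a Hessian matrix $A$ with a vector. When the sparsity pattern of $A$ is known, a few such products may suffice to recover all of $A$, and since gradients are expensive one wants to use as few as possible. Powell and Toint [1979] proposed two kinds of methods, both based on a partition of the columns. Direct methods read off the entries of $A$, and substitution methods compute them in sequence.

Coleman and Moré [1982] showed that the optimal costs of these methods are the symmetric chromatic number $\chi_\sigma$ and the triangular chromatic number $\chi_\tau$ of the adjacency graph of $A$. Their main complexity result, Theorem 3.3, and its companion, Theorem 7.2, turn a graph $G=(V,E)$ with $\chi(G)\ge3$ into a bipartite graph $B$ with $|V|(1+|E|)$ vertices and

$$\chi_\sigma(B)=\chi_\tau(B)=\chi(G).$$

Both problems are therefore NP-complete. We ask how sparse a hard instance can be, and how close to the optimum a polynomial algorithm can come.

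The first question has been studied for symmetric colorings, now usually called star colorings. Albertson et al. [2004] proved NP-completeness for three colors on planar bipartite graphs, and Bok et al. [2020] did so on graphs of maximum degree 3 and large girth. Shalu and Antony [2023] asked for the least maximum degree at which symmetric $k$-colorability is NP-complete. They showed that it is at most $k-1$ for $k=5$ and $k\ge7$, and that the problem is polynomial up to degree $0.33k^{2/3}$. Indeed, graphs of maximum degree $\Delta$ satisfy

$$\chi_\sigma=O(\Delta^{3/2}),\qquad \chi_\tau\le\Delta^2+1. \tag{1.1}$$

The first bound is due to Fertin, Raspaud, and Reed [2004]. The second comes from coloring the square of the graph.

On the second question, Gebremedhin et al. [2007] proved that $\chi_\sigma$ is NP-hard to approximate within $n^{1/3-\varepsilon}$ on bipartite graphs with $n$ vertices. The exponent reflects the cubic size of $B$, and the same bound holds for $\chi_\tau$. Recent preprints of Fei, Minzer, and Wang [2026] and OpenAI [2026] show that it is NP-hard to color 3-colorable graphs with any constant number of colors. This also transfers to $B$, but the maximum degree of $B$ is never smaller than the number of colors it needs. In the other direction, a $d$-degenerate graph has a symmetric coloring with $O(d\sqrt n)$ colors (Karpas, Neiman, and Smorodinsky [2015]), which gives the ratio $O(\sqrt n)$. For fixed $d$, Iacono et al. [2024] reduced the number of colors to $O(n^{1/3}\log n)$.

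Section 2 contains the definitions and the hardness results from which we start. Section 3 constructs a graph of small degree and large girth that forces different groups of vertices to use mostly different colors.

Our main result is Theorem 4.2. For large $\Delta$, on bipartite graphs of maximum degree at most $\Delta$ and large girth, it is NP-hard to distinguish the case where $\chi_\sigma$ and $\chi_\tau$ are at most $\Delta^{1+\varepsilon}$ from the case where both are within a power of $\log\Delta$ of the bounds (1.1). For large $k$ this answers the question of Shalu and Antony up to a factor $O(\log k)$.

In Section 5 we prove that $\chi_\tau$ is NP-hard to approximate within $n^{1/2-\varepsilon}$ on bipartite graphs. Degree and girth are not restricted there. All our reductions are deterministic.

Section 6 gives upper bounds for arbitrary graphs. The substitution method of Powell and Toint has ratio at most $\sqrt n$, and a new algorithm for symmetric coloring has ratio $O(n^{1/3}\log^{2/3}n)$. Section 7 discusses what remains open.

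## 2. Symmetric and Triangular Colorings

We write $[p]=\{1,\dots,p\}$, and $\alpha(G)$ for the size of a largest independent set. Logarithms are natural unless a base is shown. A coloring of a graph gives different colors to adjacent vertices. A set is *rainbow* if its vertices have distinct colors.

**Definition.** A coloring is *symmetric* if no path of length 3 has only two colors. It is *triangular* if the vertices can be ordered so that the earlier neighbors of each vertex form a rainbow set. The least numbers of colors in such colorings are $\chi_\sigma(G)$ and $\chi_\tau(G)$.

Both properties pass to subgraphs. The easy direction of our reductions rests on an observation that is implicit in the proofs of Coleman and Moré.

**Lemma 2.1.** Let $B$ be bipartite with sides $X$ and $Y$. If $X$ can be colored with $p$ colors so that each vertex of $Y$ has a rainbow neighborhood, then $\chi_\sigma(B)\le p+1$ and $\chi_\tau(B)\le p+1$.

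*Proof:* Give all of $Y$ one new color. A path of length 3 has an interior vertex in $Y$, so it has at least three colors. The coloring is triangular for any ordering that puts $X$ first. ■

We use two known results on ordinary coloring. The first is due to Khot [2001]; see Mastrolilli and Svensson [2011] for this formulation. The second is due to Feige and Kilian [1998] and Zuckerman [2007]; see Chalermsook et al. [2026, Theorem 2.5] for this formulation.

**Theorem 2.2.** For every sufficiently large constant $K$ there is a constant $d$ such that, for graphs $G$ with $N$ vertices and maximum degree at most $d$, it is NP-hard to distinguish $\chi(G)\le K$ from $\alpha(G)\le K^{-(\log K)/25}N$.

**Theorem 2.3.** For every sufficiently small $\gamma>0$ and for graphs $G$ with $N$ vertices, it is NP-hard to distinguish $\chi(G)\le N^\gamma$ from $\alpha(G)\le N^\gamma$.

## 3. A Sparse Graph That Separates Colors

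Coleman and Moré force two vertices to have different colors by giving them at least as many common neighbors as there are colors. We cannot afford such degrees, so we separate large groups of vertices, and only approximately.

Throughout this section, fix $0<\delta<1$ and integers $s,h,k_\sigma,k_\tau$ with $s\ge h\ge4/\delta$, with $s\le k_\sigma,k_\tau\le s^2$, and with

$$10^6k_\sigma^2\log s\le\delta^2sh^2,\qquad 10^6k_\tau\log s\le\delta^2h^2. \tag{3.1}$$

Call a coloring *cheap* if it is a symmetric $k_\sigma$-coloring or a triangular $k_\tau$-coloring.

Let $R$ be a large even integer. Let $Z$ be the union of disjoint *cells* $Z_1,\dots,Z_s$ of size $R$, and let $Y$ be a set of $hR$ further vertices. Form a random bipartite graph $\Gamma_0$ by letting each $y\in Y$ choose one neighbor in each cell, uniformly and independently. For $A\subset Z$ and $C\subset Y$,

$$\Pr[\text{no edge joins }A\text{ and }C]=\prod_i\left(1-\frac{|A\cap Z_i|}R\right)^{|C|}\le e^{-|A||C|/R}. \tag{3.2}$$

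In particular, if $|A||C|\le R$ then such an edge exists with probability at least $|A||C|/(2R)$.

The edge indicators of $\Gamma_0$ are negatively associated (Dubhashi and Ranjan [1998]). We need two consequences, which hold for any family of increasing events that depend on pairwise disjoint sets of possible edges. If the probabilities of the events sum to at least $\mu$, then

$$\Pr[\text{none occurs}]\le e^{-\mu},\qquad \Pr[\text{at most }\mu/2\text{ occur}]\le e^{-\mu/8}. \tag{3.3}$$

For $k\in\{k_\sigma,k_\tau\}$ define $a$ and $b$ by $aR=\lfloor\delta sR/(4k)\rfloor$ and $bR=\lfloor hR/(8k)\rfloor$. For large $R$,

$$\frac{\delta s}{5k}\le a\le1,\qquad \frac h{10k}\le b\le1. \tag{3.4}$$

**Definition.** A *$k$-system in $Z$* consists of pairwise disjoint sets $A_1,A_1',\dots,A_k,A_k'\subset Z$ of size $aR$ such that, for each $l$, no cell meets both $A_l$ and $A_l'$. A *$k$-system in $Y$* consists of pairwise disjoint sets $C_1,C_1',\dots,C_k,C_k'\subset Y$ of size $bR$. A vertex *sees* a system if it has a neighbor in both sets of one of the $k$ pairs. A system is *monochromatic* if the union of each pair has a single color.

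The next lemma adapts the union bound over paired color classes used by Alon, McDiarmid, and Reed [1991] and by Fertin, Raspaud, and Reed [2004]. Chuet [2026] notes that lower bounds of this kind persist at large girth.

**Lemma 3.1.** With probability tending to 1 as $R\to\infty$, the following hold.

a) For every $k_\sigma$-system in $Z$ and every $k_\sigma$-system in $Y$, there are $l,m$ and a path $(z,y,z',y')$ with $z\in A_l$, $y\in C_m$, $z'\in A_l'$, $y'\in C_m'$.

b) For every $k_\tau$-system in $Z$, every set of $hR/2$ vertices of $Y$ contains a vertex that sees it.

c) For every $k_\tau$-system in $Y$, every set of at least $\delta sR$ vertices of $Z$ contains a vertex that sees it.

*Proof:* In each part, the systems and sets can be chosen in at most

$$(2k+1)^{(s+h)R}\le e^{6sR\log s}$$

ways. It suffices to show that a fixed choice fails with probability at most $e^{-20sR\log s}$.

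For a), fix $l$ and $m$. Let $C^*$ be the set of vertices of $C_m$ with a neighbor in $A_l$, and let $A^*$ be the set of vertices of $A_l'$ with a neighbor in $C_m'$. Both sets have expected size at least $abR/2$. By (3.3), each has size at least $abR/4$ except with probability at most $e^{-abR/16}$.

No cell meets both $A_l$ and $A_l'$. Hence the pair $(A^*,C^*)$ is independent of the choices made by $C_m$ in the cells that meet $A_l'$. Conditional on any such pair with both sizes at least $abR/4$, inequality (3.2) shows that no edge joins the two sets with probability at most $e^{-a^2b^2R/16}$. An edge between them extends to the required path. So, for large $R$, the path is missing for $(l,m)$ with probability at most

$$3e^{-a^2b^2R/16}\le e^{-a^2b^2R/20}.$$

The $k^2$ events that these paths exist are increasing and depend on disjoint sets of edges. By negative association, the probability that all fail is at most the product of the failure probabilities, which is at most $e^{-k^2a^2b^2R/20}$. By (3.4) and (3.1),

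$$\frac{k^2a^2b^2}{20}\ge\frac{\delta^2s^2h^2}{50000k^2}\ge20s\log s.$$

For b), a given $y$ has neighbors in both $A_l$ and $A_l'$ with probability at least $a^2/4$. Apply (3.3) to the $khR/2$ pairs $(y,l)$. Here

$$\mu=\frac{a^2khR}8\ge\frac{\delta^2s^2hR}{200k}\ge20sR\log s.$$

For c), a given $z$ has neighbors in both $C_m$ and $C_m'$ with probability at least $b^2/4$. Apply (3.3) to the pairs $(z,m)$, with

$$\mu=\frac{b^2k\delta sR}4\ge\frac{\delta sh^2R}{400k}\ge20sR\log s.\qquad■$$

We next show that a monochromatic system exists unless the colors are essentially confined to single cells. Suppose that each color is assigned one cell as its *owner*. A vertex of $Z$ is then a *stray* if it lies outside the owner of its color.

**Lemma 3.2.** Let $k\in\{k_\sigma,k_\tau\}$. Any $hR/2$ vertices of $Y$, colored with $k$ colors, contain a monochromatic $k$-system. If $Z'\subset Z$ is colored with $k$ colors and contains no monochromatic $k$-system, then owners can be chosen so that $Z'$ has fewer than $\delta sR$ strays.

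*Proof:* A color class of size $m$ in $Y$ supplies $\lfloor m/(2bR)\rfloor$ pairs of sets. The total is at least $h/(4b)-k\ge k$.

In $Z'$, let the owner of a color $\kappa$ be a cell with the most vertices of that color, and let $e_\kappa$ be the number of strays of that color. Split the color class by cells, and add the pieces one at a time to the smaller of two piles. The piles differ in size by at most the largest piece, so each has at least $e_\kappa/2$ vertices. They supply $\lfloor e_\kappa/(2aR)\rfloor$ pairs of sets, and no cell meets both sets of a pair. If $\sum_\kappa e_\kappa\ge\delta sR$, we obtain at least $\delta s/(2a)-k\ge k$ pairs, a contradiction. ■

**Theorem 3.3.** For every $g$ and every sufficiently large even $R$, there is a bipartite graph $\Gamma$ with sides $Z^0\subset Z$ and $Y$ that has the following properties.

a) Its girth exceeds $g$, and $|Z^0|\ge(1-\delta)sR$. Vertices of $Z^0$ have degree at most $2h$, and each vertex of $Y$ has at most one neighbor in each cell.

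b) For every $Z'\subset Z^0$ and every cheap coloring of $\Gamma[Z'\cup Y]$, owners can be chosen so that $Z'$ has at most $2\delta sR$ strays.

*Proof:* The degree of $z\in Z$ in $\Gamma_0$ has mean $h$ and variance at most $h$. It exceeds $2h$ with probability at most $1/h\le\delta/4$. Hence, with probability at least $1/2$, at most $\delta sR/2$ vertices of $Z$ have degree above $2h$. The expected number of cycles of length $2l$ is at most $(sh)^l$, which does not depend on $R$. So, with probability tending to 1, there are at most $\delta sR/2$ cycles of length at most $g$.

Fix an outcome with these two properties and those of Lemma 3.1. Delete the vertices of $Z$ of degree above $2h$, and one vertex of $Z$ from each short cycle. The resulting graph $\Gamma$ satisfies a).

Consider a symmetric $k_\sigma$-coloring of $\Gamma[Z'\cup Y]$. By Lemma 3.2, $Y$ contains a monochromatic system. If $Z'$ also contained one, Lemma 3.1 a) would give a 2-colored path of length 3. Thus Lemma 3.2 provides the owners.

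Now consider a triangular $k_\tau$-coloring and its ordering. A vertex that comes after all vertices of a monochromatic system cannot see that system. Let $Y_1$ be the first half of $Y$ and $Y_2$ the second half. Let $Z^+$ consist of the vertices of $Z'$ that come after all of $Y_1$. Since $Y_1$ contains a monochromatic system, Lemma 3.1 c) gives $|Z^+|<\delta sR$.

All of $Z'\setminus Z^+$ comes before all of $Y_2$. By Lemma 3.1 b), $Z'\setminus Z^+$ contains no monochromatic system. By Lemma 3.2 it has fewer than $\delta sR$ strays for a suitable choice of owners. Adding $Z^+$ proves b). ■

## 4. Bipartite Graphs of Bounded Degree

We now attach copies of $\Gamma$ along the edges of a given graph $G$. The gap in Theorem 2.2 must be amplified to a power of $\Delta$, while each vertex takes part in few copies. For this we use walks in an expander, as in the derandomized graph products of Alon, Feige, Wigderson, and Zuckerman [1995].

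We need the following standard fact. For every $\beta>0$ there are arbitrarily large even constants $r$ such that, for every $N$, one can build in polynomial time an $r$-regular multigraph on $N$ vertices whose transition matrix $W$ satisfies

$$\left\|W-\tfrac1N\mathbf 1\mathbf 1^T\right\|_2\le\beta.$$

To obtain it, start with bounded degree expanders (see Dinur [2007, Section 2]), add loops, take a power, and duplicate edges.

Suppose that $\beta\le1$. Let $w_1,\dots,w_t$ be the vertices of a uniformly random walk, let $J\subset[t]$, and for $j\in J$ let $I_j$ be a set of at most $\beta N$ vertices. Then

$$\Pr[w_j\in I_j\text{ for all }j\in J]\le(2\beta)^{|J|}. \tag{4.1}$$

Indeed, let $P_j$ be the coordinate projection onto $I_j$, and let $j_1<\dots<j_m$ be the elements of $J$. The probability equals $N^{-1}\mathbf 1^TP_{j_1}W^{j_2-j_1}P_{j_2}\cdots P_{j_m}\mathbf 1$. Now use $\|P_j\mathbf 1\|^2\le\beta N$ and $\|P_jW^lP_{j'}\|\le2\beta$ for $l\ge1$.

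**Theorem 4.1.** Fix an integer $d\ge1$ and $0<\beta<1/8$. There are $c>0$ and $\Delta_0$ such that the following holds for all fixed integers $\Delta\ge\Delta_0$ and $g\ge2$. Set

$$t=\left\lceil\frac{5\log\Delta}{\log(1/(8\beta))}\right\rceil.$$

From a graph $G=(V,E)$ with $N$ vertices and maximum degree at most $d$, one can build in polynomial time a bipartite graph $B$, of maximum degree at most $\Delta$ and girth greater than $g$, such that

a) $\chi_\sigma(B)$ and $\chi_\tau(B)$ are at most $\Delta\,\chi(G)^t$;

b) if $\alpha(G)\le\beta N$, then

$$\chi_\sigma(B)>c\,\frac{\Delta^{3/2}}{(\log\Delta)^{3/2}},\qquad \chi_\tau(B)>c\,\frac{\Delta^2}{(\log\Delta)^3}. \tag{4.2}$$

*Proof:* We first choose the parameters. Let

$$\delta=\frac1{32d},\qquad D=\lfloor\Delta/2\rfloor,\qquad s=2D,\qquad h=\left\lfloor\frac\Delta{2td}\right\rfloor,$$

and let $k_\sigma$ and $k_\tau$ be the integer parts of the right sides in (4.2). We have $h=\Theta(\Delta/\log\Delta)$, with constants depending only on $d$ and $\beta$. Hence, if $c$ is small and $\Delta_0$ is large, all the assumptions of Section 3 hold and $t\ge2$.

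Choose the expander degree $r$ so large that $R=r^{t-1}$ is admissible in Theorem 3.3 and $\delta R\ge\Delta^{g+1}$. The graph $\Gamma$ of that theorem does not depend on $G$, so it is a fixed part of the reduction.

To construct $B$, place the expander on $V$. Let $\Omega$ be the set of its walks with $t$ vertices, where parallel edges give different walks. Put $X=[D]\times\Omega$, so that $|X|=DNR$. For $i\in[D]$, $j\in[t]$ and $u\in V$, define the *cloud*

$$X(i,j,u)=\{(i,w)\in X: w_j=u\}.$$

It has $R$ elements. Start with $X$ as a set of isolated vertices. For each $j\in[t]$ and $uv\in E$, add a copy $\Gamma(j,uv)$ of $\Gamma$. Pair its $s$ cells with the $s$ disjoint clouds $X(i,j,u)$ and $X(i,j,v)$, $i\in[D]$.

Now process the vertices $z\in Z^0$ of all the copies, one at a time. Look in the cloud paired with the cell of $z$ for a vertex $x$ that has not yet been used for this copy and whose distance from $z$ in the current graph exceeds $g$. If there is one, identify $z$ with $x$. Otherwise delete $z$. The final graph is $B$.

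One side of $B$ is $X$, and the other consists of the copies of $Y$. A vertex of $X$ is used by at most $td$ copies, so degrees never exceed $\max(2htd,s)\le\Delta$. An identification creates no parallel edges and no cycle of length at most $g$. Thus $B$ has the required degree and girth.

A vertex $z$ is deleted only if all unused vertices of its cloud are within distance $g$ of it. In that case at most $\Delta^{g+1}\le\delta R$ vertices of the cloud are unused. If no vertex of a cell $Z_l$ is deleted, then exactly $|Z_l\setminus Z^0|$ vertices of its cloud remain unused. It follows that each copy leaves at most $2\delta sR$ vertices of its clouds unused.

To prove a), let $\psi$ be an optimal coloring of $G$, and give $(i,w)$ the color

$$(i,\psi(w_1),\dots,\psi(w_t)).$$

Two neighbors of a vertex $y$ of $\Gamma(j,uv)$ lie in different clouds of that copy. Either their indices $i$ differ, or the $j$-th vertices of their walks are $u$ and $v$. In both cases their colors differ. Lemma 2.1 gives the bound $D\chi(G)^t+1\le\Delta\chi(G)^t$.

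To prove b), suppose that $\alpha(G)\le\beta N$ and that $B$ has a cheap coloring $\phi$. It uses at most $\Delta^2$ colors. In each copy choose owners by Theorem 3.3 b), and regard them as clouds.

Say that $x\in X$ is *bad* for a copy if it lies in one of the clouds of that copy and is either unused or a stray there. Each copy has at most $4\delta sR$ bad vertices. Call $j$ a *bad index* for $x$ if $x$ is bad for some copy $\Gamma(j,uv)$, and a *good index* otherwise. There are at most $tdN/2$ copies, so the number of pairs $(x,j)$ with $j$ bad for $x$ is at most

$$\frac{tdN}2\cdot4\delta sR=\frac{t|X|}8.$$

Hence at least $3|X|/4$ vertices have at least $t/2$ good indices.

For a color $\kappa$, let $I(i,j,\kappa)$ be the set of $u\in V$ such that $X(i,j,u)$ owns $\kappa$ in $\Gamma(j,uv)$ for every neighbor $v$ of $u$. A color has only one owner in each copy. Thus $I(i,j,\kappa)$ is independent in $G$ and has at most $\beta N$ elements. If $j$ is good for $x=(i,w)$, then

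$$w_j\in I(i,j,\phi(x)).$$

For each $i$, apply (4.1) to every color and every set $J\subset[t]$ with $|J|\ge t/2$. The fraction of $X$ with at least $t/2$ good indices is therefore at most

$$\Delta^2\,2^t(2\beta)^{t/2}=\Delta^2(8\beta)^{t/2}\le\Delta^{-1/2}<\frac34.$$

This contradiction proves b). ■

Our main result follows by starting from the graphs of Theorem 2.2.

**Theorem 4.2.** For every $0<\varepsilon<1/2$ there are $c>0$ and $\Delta_0$ such that the following holds for all integers $\Delta\ge\Delta_0$ and $g\ge2$. For bipartite graphs $B$ of maximum degree at most $\Delta$ and girth greater than $g$, it is NP-hard to distinguish the case

$$\chi_\sigma(B)\le\Delta^{1+\varepsilon}\quad\text{and}\quad\chi_\tau(B)\le\Delta^{1+\varepsilon}$$

from the case

$$\chi_\sigma(B)>c\,\frac{\Delta^{3/2}}{(\log\Delta)^{3/2}}\quad\text{and}\quad\chi_\tau(B)>c\,\frac{\Delta^2}{(\log\Delta)^3}.$$

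*Proof:* Choose $K$ in Theorem 2.2 so large that $\beta=K^{-(\log K)/25}$ satisfies $8\beta\le K^{-10/\varepsilon}$, and apply Theorem 4.1. Then $K^t\le K\Delta^{\varepsilon/2}$, so $\Delta K^t\le\Delta^{1+\varepsilon}$ for large $\Delta$. ■

**Corollary 4.3.** There are constants $C$ and $k_0$ such that, for all $k\ge k_0$ and all $g$, the following problems are NP-complete on bipartite graphs of girth greater than $g$:

a) symmetric $k$-colorability, for maximum degree at most $Ck^{2/3}\log k$;

b) triangular $k$-colorability, for maximum degree at most $Ck^{1/2}(\log k)^{3/2}$.

*Proof:* A coloring, together with an ordering in case b), is a certificate. For hardness, take $\varepsilon=1/4$ in Theorem 4.2, and let $\Delta$ be the integer part of the stated degree bound. For large $k$ we have $\Delta^{5/4}\le k$, and hence $\log\Delta\le\log k$. If $C$ is large in terms of $c$, the corresponding lower bound in Theorem 4.2 is then at least $k$. ■

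By (1.1), the answer to these problems is always yes when the maximum degree is below a small constant times $k^{2/3}$ and $k^{1/2}$, respectively. Only the logarithmic factors in Corollary 4.3 can be improved.

## 5. The Triangular Chromatic Number

We now measure hardness in terms of the number of vertices. As in the reduction of Agnarsson, Greenlaw, and Halldórsson [2000] for squares of graphs, many copies of $G$ will be made to use disjoint sets of colors. The new difficulty is that a triangular coloring may choose its own ordering. We handle it with a graph in four parts, arranged so that no part can get far ahead of all the others in the ordering of a coloring with few colors.

Fix $0<\gamma\le1/4$ and let $N$ be large. The notation $\tilde O$ hides powers of $\log N$ that depend on $\gamma$.

We use the lossless expanders of Guruswami, Umans, and Vadhan [2009], with error $1/4$, in the following form. Given a set $U$ with $|U|\le N^4$ and an integer $Q\le N^2$, one can compute in polynomial time maps $\eta_1,\dots,\eta_F:U\to[M]$, with $F=\tilde O(1)$ and $M=\tilde O(Q^{1+\gamma})$, such that

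$$\sum_{f=1}^F|\eta_f(S)|\ge\tfrac34F|S|\qquad\text{whenever } S\subset U,\ |S|\le Q. \tag{5.1}$$

By listing each map four times, we may assume that 4 divides $F$. Call the elements of $[F]\times[M]$ *labels*.

**Lemma 5.1.** Let $U$ be partitioned into *rows* of size at most $Q$. One can compute in polynomial time a set $P(f,a)\subset U$ for each label $(f,a)$ so that

a) for fixed $f$, the sets $P(f,a)$ are pairwise disjoint;

b) each set meets each row at most once;

c) any $Q$ or fewer elements of $U$ can be given distinct labels, so that each element lies in the set of its label.

*Proof:* Offer each $x\in U$ the $F$ labels $(f,\eta_f(x))$. By (5.1) and Hall's theorem, the elements of a row can each keep $3F/4$ of their labels, with no label kept twice in that row. A matching algorithm finds such a choice. Let $P(f,a)$ be the set of elements that keep $(f,a)$. Then a) and b) hold.

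A set $S$ with $|S|\le Q$ is offered at least $3F|S|/4$ distinct labels and discards at most $F|S|/4$. It keeps at least $F|S|/2\ge|S|$, so Hall's theorem gives c). ■

In what follows, families of sets are indexed, and equal sets with different indices count as different members.

**Lemma 5.2.** Let $U$, with $|U|\le N^4$, be partitioned into rows of size at most $N$. One can compute in polynomial time a family of $\tilde O(N^{2+2\gamma})$ subsets of $U$ such that

a) each member meets each row at most once;

b) any $N^2$ or fewer disjoint pairs, each with its two elements in different rows, can be assigned to distinct members that contain them;

c) the family is divided into $\tilde O(N^{1+2\gamma})$ groups, each consisting of at most $N$ pairwise disjoint members.

*Proof:* Apply Lemma 5.1 with $Q=N$. Number the rows with $O(\log N)$ binary digits. Let $U_l^0$ and $U_l^1$ be the unions of the rows whose $l$-th digit is 0 and 1. The members of the family are

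$$\big(P(f,a)\cap U_l^0\big)\cup\big(P(f',a')\cap U_l^1\big),$$

one for each $(l,f,a,f',a')$. Their number is as claimed, and a) holds.

For b), choose for each pair a digit $l$ at which its rows differ, and write the pair as $(x,x')$ with $x\in U_l^0$ and $x'\in U_l^1$. Split the first elements into at most $N$ sets of size at most $N$, and apply Lemma 5.1 c) to each set. Every $x$ receives a label $(f,a)$, and each label is used at most $N$ times. For each label, apply Lemma 5.1 c) to the partners of the elements that received it. Every $x'$ receives a label $(f',a')$, and different pairs get different indices $(l,f,a,f',a')$.

For c), fix $l,f,f'$ and the residue of $a+a'$ modulo $M$. This gives $M$ members. Any two of them differ in both $a$ and $a'$, so they are disjoint by Lemma 5.1 a). Cut each of these $\tilde O(M)$ classes into $\lceil M/N\rceil$ groups. ■

**Theorem 5.3.** Fix $0<\gamma\le1/4$. Let $G=(V,E)$ have $N$ vertices, where $N$ is sufficiently large, and set $D=\lceil N^{1+3\gamma}\rceil$. One can build in polynomial time a bipartite graph $B$ with $4DN$ vertices such that

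$$\frac{N^2}{2\alpha(G)}<\chi_\tau(B)\le2D\chi(G)+1.$$

*Proof:* Let $X=[D]\times V$, with rows $\{i\}\times V$. Let $J$ be the graph on $X$ in which each row induces a copy of $G$ and vertices in different rows are adjacent. Then $\alpha(J)=\alpha(G)$ and $\chi(J)=D\chi(G)$. Let $Y$ be another set of size $DN$.

We first define sets $A_y\subset X$ for $y\in Y$. Take the family of Lemma 5.2 for $X$. Add the sets of Lemma 5.1 for $U=[D]\times E$, with rows $\{i\}\times E$ and $Q=N^2$, after replacing each element $(i,uv)$ by the vertices $(i,u)$ and $(i,v)$. Every resulting set is a clique of $J$. List each member four times. There are now $\tilde O(N^{2+2\gamma})\le DN$ members, so after adding empty sets we may index them by $Y$. Lemmas 5.1 c) and 5.2 b) give:

(5.2) For any $m\le N^2$ disjoint edges of $J$, at least $4m$ of the sets $A_y$ contain one of these edges.

We next define sets $C_x\subset Y$ for $x\in X$. Take the family of Lemma 5.2 for $Y$, with rows of size 1, and list each group four times. There are $\tilde O(N^{1+2\gamma})\le D$ groups. Index each group by its own row of $X$, adding empty sets where needed. The sets $C_x$ with $x$ in a fixed row are then pairwise disjoint. Moreover:

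(5.3) For any $m\le N^2$ disjoint pairs in $Y$, at least $4m$ of the sets $C_x$ contain one of these pairs.

The graph $B$ has four *parts*: two copies $X_0,X_1$ of $X$ and two copies $Y_0,Y_1$ of $Y$. For $e\in\{0,1\}$, join $y\in Y_e$ to the vertices $x\in X_e$ with $x\in A_y$, and to the vertices $x\in X_{1-e}$ with $y\in C_x$.

For the upper bound, color $X_0$ and $X_1$ by optimal colorings of $J$ with disjoint sets of colors. The neighbors of $y\in Y_e$ in $X_e$ form a clique of $J$. Its neighbors in $X_{1-e}$ lie in different rows, so they also form a clique of $J$. Its neighborhood is therefore rainbow, and Lemma 2.1 applies.

For the lower bound, suppose that $B$ has a triangular $k$-coloring with $k\alpha(G)\le N^2/2$. Let $S$ be the shortest initial segment of its ordering that contains $N^2$ vertices of one part. Each other part has fewer than $N^2$ vertices in $S$. If two vertices of $S$ have the same color, then all their common neighbors lie in $S$, because none can come after both.

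Suppose that the full part is $X_e$. Take a maximal set of disjoint monochromatic edges of $J$ in $S\cap X_e$. The uncovered vertices of any one color are independent in $J$. So at most $k\alpha(G)\le N^2/2$ vertices are uncovered, and there are at least $N^2/4$ edges. By (5.2), $S$ contains at least $N^2$ vertices of $Y_e$, a contradiction.

Suppose instead that the full part is $Y_e$. Since $k\le N^2/2$, the set $S\cap Y_e$ contains at least $N^2/4$ disjoint monochromatic pairs. By (5.3), $S$ contains at least $N^2$ vertices of $X_{1-e}$, again a contradiction. ■

**Theorem 5.4.** Let $0<\varepsilon<1/4$. For bipartite graphs $B$ with $n$ vertices, it is NP-hard to distinguish $\chi_\tau(B)\le n^{1/2+\varepsilon}$ from $\chi_\tau(B)>n^{1-\varepsilon}$. In particular, it is NP-hard to approximate $\chi_\tau$ within $n^{1/2-2\varepsilon}$.

*Proof:* Combine Theorems 2.3 and 5.3 with $\gamma=\varepsilon/4$. Then $N^2\le n\le8N^{2+3\gamma}$. For large $N$, the two cases of Theorem 2.3 give

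$$\chi_\tau(B)\le4N^{1+\varepsilon}+1\le n^{1/2+\varepsilon}\qquad\text{and}\qquad\chi_\tau(B)>\tfrac12N^{2-\gamma}\ge n^{1-\varepsilon},$$

respectively. ■

## 6. Algorithms

The *degeneracy* $d$ of a graph is the largest minimum degree of a subgraph. A *smallest-last ordering* is obtained by repeatedly removing a vertex of minimum degree and listing the vertices in reverse order of removal. In this ordering each vertex has at most $d$ earlier neighbors.

The substitution method of Powell and Toint takes a smallest-last ordering of $G$. It forms the graph in which each vertex together with its earlier neighbors is a clique, and it colors that graph sequentially, always with the least available color. A simple count shows that this method attains the exponent of Theorem 5.4.

**Theorem 6.1.** On a graph $G$ with $n$ vertices, the method of Powell and Toint uses at most $\sqrt n\,\chi_\tau(G)$ colors.

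*Proof:* The auxiliary graph has at most $n\binom{d+1}2$ edges. A sequential coloring with $p$ colors has an edge between any two color classes. Hence $p(p-1)\le nd(d+1)$, which implies $p\le(d+1)\sqrt n$. Finally, $d+1\le\chi_\tau(G)$ by Theorem 6.3 of Coleman and Moré [1982]. ■

For symmetric colorings a smaller exponent is possible. We borrow from Iacono et al. [2024] a division into layers with separate palettes, and the idea of limiting the number of paths of length 2 whose ends have the same color. Their bound is stated for fixed $d$. An approximation algorithm needs a bound that is linear in $d$.

Let $G=(V,E)$ have $n$ vertices and degeneracy $d\ge1$. Set

$$p=4d,\qquad \ell=\lfloor\log_2n\rfloor+1,\qquad T=\lceil(n/\ell)^{1/3}\rceil,\qquad q=pT.$$

Let $S_1=V$. Let the *layer* $L_j$ consist of the vertices of degree at most $p$ in $G[S_j]$, and put $S_{j+1}=S_j\setminus L_j$. Since $G[S_j]$ has at most $d|S_j|$ edges, $|S_{j+1}|\le|S_j|/2$. Thus $L_1,\dots,L_\ell$ partition $V$.

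A *fork* is a path of length 2, identified with its reverse, whose ends lie in a common layer $L_i$ and whose middle vertex lies in a layer $L_j$ with $j\le i$. Counting by middle vertices shows that there are at most $np^2/2$ forks.

**Algorithm.** Give each layer its own palette of $7q$ colors. Initially no fork is marked. For $j=\ell,\ell-1,\dots,1$:

a) Form a graph $H_j$ on $L_j$. Join $v$ and $v'$ if $G$ has a path $(u,v,u',v')$ in which $u,u'\in S_{j+1}$ have the same color.

b) Take the vertices $v$ of $L_j$ in a smallest-last ordering of $H_j$, skipping those that have been retired, and apply c) and d) to each.

c) Call a color in the palette of $L_j$ *admissible* if no neighbor of $v$ in $G$ or $H_j$ has it, and if giving it to $v$ creates no 2-colored path of length 3 in $G[L_j]$. Give $v$ the admissible color that minimizes the number of forks with one end at $v$ and the other end of that color. Mark these forks permanently.

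d) *Retire* every unretired vertex of $G$ that lies on more than $T$ marked forks. Such a vertex loses any color it had and receives a new color, which no other vertex will use.

**Theorem 6.2.** For every graph $G$ with at least one edge, the algorithm runs in polynomial time and produces a symmetric coloring with at most

$$62\,d\,n^{1/3}\ell^{2/3}\le124\,n^{1/3}\ell^{2/3}\,\chi_\sigma(G)$$

colors.

*Proof:* Three facts hold whenever step a) or c) begins. An unretired vertex lies on at most $T$ marked forks. Two distinct vertices of the same color are unretired and lie in the same layer. A fork whose ends have the same color is marked.

We first show that at least $q$ colors are admissible in step c). Direct each edge of $H_j$ from $v'$ to $v$, using one path $(u,v,u',v')$ that defines it. For fixed $v'$ there are at most $p$ choices of $u'$, and then at most $T$ choices of the marked fork $(u,v,u')$. Out-degrees are therefore at most $q$, and $H_j$ has degeneracy at most $2q$. The colors excluded at $v$ can now be counted.

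- Neighbors in $H_j$ exclude at most $2q$ colors.
- Neighbors in $G$ exclude at most $p\le q$ colors.
- Paths $(v,u,w,u')$ in $G[L_j]$, with $u$ and $u'$ of the same color, exclude at most $q$ colors. There are at most $p$ choices of $u$ and then at most $T$ choices of the fork $(u,w,u')$.
- Paths $(u,v,u',w)$ in $G[L_j]$, with $u$ and $u'$ of the same color, exclude at most $2q$ colors. There are at most $T$ choices of the fork, two choices of its end $u'$, and at most $p$ choices of $w$.

At most $6q$ colors are excluded, as claimed.

The result is clearly a coloring. Suppose that a path $(u,v,u',v')$ has only two colors. None of its vertices was retired. We may assume that $u,u'\in L_i$ and $v,v'\in L_j$ with $i\ge j$. If $i>j$, then $v$ and $v'$ are adjacent in $H_j$ and have different colors. If $i=j$, then the last of the four vertices to be colored received a color that was not admissible. Hence the coloring is symmetric.

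It remains to count colors. A fork can be marked only when its second end receives a palette color. Since at least $q$ colors are admissible, at most a fraction $1/q$ of the forks completed in that step are marked. Thus at most $np^2/(2q)=np/(2T)$ forks are ever marked, and at most $3np/(2T^2)$ vertices are retired. Since $\ell\le n$, we have $T\le2(n/\ell)^{1/3}$, and the number of colors is at most

$$7pT\ell+\frac{3np}{2T^2}\le\left(14+\tfrac32\right)p\,n^{1/3}\ell^{2/3}=62\,d\,n^{1/3}\ell^{2/3}.$$

Finally, any two classes of a symmetric $k$-coloring induce a forest. A subgraph with $m$ vertices therefore has at most $(k-1)m$ edges, and so $d\le2\chi_\sigma(G)$. ■

## 7. Concluding Remarks

The reduction of Coleman and Moré treats the two coloring problems alike, but their approximability differs. Unless P = NP, the best polynomial time ratio has exponent $1/2$ in $n$ for triangular coloring, by Theorems 5.4 and 6.1. For symmetric coloring the exponent is $1/3$, by Theorem 6.2 and the lower bound of Gebremedhin et al. [2007].

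Coleman and Moré also conjectured that $\chi_\sigma/\chi_\tau\ge1$. A graph of minimum degree 4 with $\chi_\sigma=4$, such as the one given by Mohar and Špacapan [2008], already refutes this. Theorem 4.1 shows that the ratio can be arbitrarily small. Applied to a complete graph with at least $1/\beta$ vertices and combined with (1.1), it gives bipartite graphs of large girth with

$$\chi_\sigma/\chi_\tau=O\big(\Delta^{-1/2}\log^3\Delta\big).$$

Some questions remain. Corollary 4.3 concerns large $k$ only, and it does not improve the known degree bounds for small $k$. We have not determined the correct logarithmic factors in that corollary or in Theorem 6.2. We also do not know whether $\chi_\sigma$ can be approximated within $\Delta^{1/2+o(1)}$, which would match the gap in Theorem 4.2.
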